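\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\R}{\mathbb R}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{When Informative Label Missingness Produces\\ Decision-Target Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{\begin{abstract}
A sample with informatively missing labels can outperform a fully labelled sample under one loss and underperform it under another. This decision-target reversal has been proved for steep missingness mechanisms when there are two equally likely univariate Gaussian classes with known midpoint and variance. We determine when it occurs in linear discriminant analysis with any number of classes, any dimension, any class probabilities, and all parameters unknown. For margin-dependent missingness and affinely independent class means, there is a critical missing-label proportion. Above it, steep mechanisms produce reversal. Below it, they favour partial classification under every loss. For two classes we obtain an explicit necessary and sufficient condition. With unequal class probabilities in dimension $p$, the critical proportion tends to $1-1/p$ as the separation vanishes. With equal probabilities we give an explicit steepness, independent of $p$, that guarantees reversal. Entropy-dependent missingness behaves differently once the class means are not collinear. At every missing-label proportion, steep mechanisms then give more information than complete classification in every discriminant direction, so reversal cannot occur. The proof uses the Ax--Schanuel theorem.
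\end{abstract}
\begin{IEEEkeywords}
Informative label missingness, decision-target reversal, linear discriminant analysis, cost-sensitive classification, posterior entropy, Fisher information.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The units left unlabelled in a training sample are often those that were hardest to classify. If the reason for their missingness is ignored, the absent labels simply reduce the efficiency of the fitted rule \cite{oneill}. If it is modelled in the framework of Rubin~\cite{rubin}, the positions of the unlabelled units help to locate the class boundary. Ahfock and McLachlan~\cite{am} showed that, for two Gaussian classes, this gain can exceed the loss. Partial classification (PC) then has a smaller first-order excess error than complete classification (CC), in which all labels are recorded but no missingness indicator is generated.

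Their information decomposition has been extended to general parametric models by Wang, Wu and McLachlan~\cite{wwm} and by Setoudehtazangi and McLachlan~\cite{sm1}. The latter paper also gives a multiclass version of the excess-error expansion of Efron~\cite{efron}. It analyses mechanisms close to missing completely at random, and studies stronger mechanisms numerically. Other recent work fits mechanisms based on a confidence margin \cite{ll} or, in high dimension, on posterior entropy \cite{hd}.

The closest earlier result is Theorem~5 of Setoudehtazangi and McLachlan~\cite{sm2}. They fix the proportion $\gamma$ of missing labels and let the logit of the missingness probability decrease with slope $a$ in the squared discriminant. For all sufficiently large $a$, they prove that PC is better at some cost ratios and CC is better at others. They name this \emph{decision-target reversal}. Their theorem concerns two equally likely classes in one dimension, with the variance and the midpoint of the means known, and its statement does not say how large $a$ must be. For more general problems they express reversal through a trace criterion, and note that an indefinite covariance difference may not suffice. They do not determine which missingness mechanisms meet that criterion.

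We answer this question for $K$ Gaussian classes in $\R^p$ with a common covariance matrix, using the same fixed-$\gamma$ calibration. A steep mechanism nearly reveals one contour of the uncertainty score. The comparison therefore depends on which perturbations of the discriminant leave that contour in place.

For a score based on the margin between the two leading classes, with affinely independent means, the only such perturbation is a rescaling of the discriminant. The PC covariance matrix converges to a matrix of rank one, and there is a critical proportion $\gamma_*$ separating reversal from uniform superiority of PC (Theorem~\ref{thm:margin}). For two univariate classes $\gamma_*=0$, whatever the class probabilities. This contains the reversal conclusion of \cite{sm2}. That conclusion does not extend unchanged to $p\ge2$. Theorem~\ref{thm:binary} gives the exact condition, and shows that reversal fails at every $\gamma$ for well separated classes with unequal probabilities. For equal probabilities, Theorem~\ref{thm:explicit} makes the theorem of \cite{sm2} quantitative, with a bound on $a$ that holds in every dimension.

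For two classes, entropy is a function of the margin. For three or more classes whose means are not collinear, we show that no nonzero perturbation preserves an entropy contour to first order. Steep entropy mechanisms consequently make PC better than CC under all losses simultaneously, however close $\gamma$ is to one (Theorem~\ref{thm:entropy}).

Section~\ref{sec:risk} sets up the risk comparison. Section~\ref{sec:miss} derives the limiting covariance and the critical proportion, and Section~\ref{sec:multi} contrasts the two kinds of mechanism for three or more classes. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendices.

\section{Loss-dependent classification risk}
\label{sec:risk}

Let
\begin{equation}
\Pr(Z=k)=\pi_k>0,\qquad Y\mid Z=k\sim N_p(\mu_k,\Sigma),\qquad k=1,\dots,K,
\label{eq:model}
\end{equation}
with distinct means and $\Sigma$ positive definite. Write $f_k$ for the class densities and $\tau_k$ for the posterior probabilities. The log-odds $\eta_k=\log(\tau_k/\tau_K)$ are affine in $y$. Their intercepts and slopes form the vector $\beta\in\R^{(K-1)(p+1)}$. For a perturbation $h$ of $\beta$, we write $v_1,\dots,v_{K-1}$ for the affine functions with coefficients $h$, and put $v_K=0$. Thus $h=\beta$ gives $v_k=\eta_k$. We abbreviate $h^\top Jh$ to $J[h]$.

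In the \emph{full model}, all parameters in \eqref{eq:model} are estimated. More generally, a smooth submodel is \emph{regular} if its complete-data information is nonsingular and the derivative of $\beta$ with respect to its parameter is surjective. The full model is regular, as is the two-parameter likelihood of \cite{sm2}, which estimates only the prior log-odds and the separation.

For a finite loss matrix $C$, let $R_C(\beta+h)$ be the true risk of the Bayes rule computed from $\beta+h$. We call $C$ \emph{admissible} if
\begin{equation}
R_C(\beta+h)-R_C(\beta)=\tfrac12H_C[h]+o(\|h\|^2)
\label{eq:expansion}
\end{equation}
for some symmetric $H_C\ne0$, which is then positive semidefinite. General sufficient conditions are given in \cite[Prop.~6]{sm2}. A \emph{class-weighted} loss charges $c_k>0$ for misclassifying a member of class $k$. For these losses, the active-face formula of \cite{sm1,sm2} takes the following form.

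\begin{proposition}
\label{prop:curv}
If the class means are affinely independent, every class-weighted loss is admissible, and
\begin{equation}
H_C[h]=\sum_{k<l}\int_{F_{kl}}
\frac{c_k\pi_kf_k\,(v_k-v_l)^2}{\|\nabla(\eta_k-\eta_l)\|}\,dS .
\label{eq:curv}
\end{equation}
Here $F_{kl}$ is the set on which $c_k\tau_k=c_l\tau_l$ exceeds every other $c_i\tau_i$.
\end{proposition}

Appendix~\ref{app:prelim} contains a direct proof that needs no further tail assumption.

Let $V_\PC$ and $V_\CC$ be the inverse efficient information matrices for $\beta$ in the two experiments, and let $D=V_\PC-V_\CC$. Under the usual moment conditions, an estimator with asymptotic covariance $V$ has expected excess risk $\tr(H_CV)/(2n)+o(n^{-1})$. As in \cite{sm2}, all comparisons concern these leading coefficients. Their ratio is
\[
\Lambda_C=\frac{\tr(H_CV_\PC)}{\tr(H_CV_\CC)} .
\]
For $K=2$, we let $C$ range over the class-weighted losses, that is, over all cost ratios. For $K\ge3$, it may range over any fixed family of admissible losses. When the means are affinely independent, we require this family to contain the class-weighted losses. \emph{Reversal} means that $\inf_C\Lambda_C<1<\sup_C\Lambda_C$. We call PC \emph{uniformly favourable} if $\sup_C\Lambda_C<1$.

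\section{Steep informative label missingness}
\label{sec:miss}

Let $M=1$ indicate a missing label. The CC experiment records $(Y,Z)$ and the PC experiment records $(Y,M,(1-M)Z)$, where
\[
\Pr(M=1\mid Y,Z)=\expit(\xi_0+\xi_1U).
\]
The uncertainty score $U$ is a known function of $\eta_1(Y),\dots,\eta_K(Y)$. Both $\xi_0$ and $\xi_1$ are estimated. We consider two kinds of score.

A \emph{margin mechanism} has $U=g(X)$, where $X$ is the difference between the two largest $\eta_k(Y)$. We require that $g\in C^2[0,\infty)$, that $g'<0$ on $(0,\infty)$, and that $g'$ grows at most polynomially. An \emph{entropy mechanism} has $U=\Ent$ or $U=\log\Ent$, where $\Ent=-\sum_k\tau_k\log\tau_k$. For $K=2$ we write $\eta=\eta_1$, so that $X=|\eta|$. Both entropy mechanisms are then margin mechanisms, as is the choice $U=-\eta^2$ of \cite{am,sm2}.

Fix $\gamma\in(0,1)$. Following \cite{sm2}, we take the true slope to be $\xi_1=a>0$ and choose the true intercept so that a proportion $\gamma$ of labels is missing:
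\[
q_a=\expit\{a(U-u_a)\},\qquad E(q_a)=\gamma .
\]
For both kinds of score, $U$ is continuous in $y$ and its level sets have measure zero. Since $Y$ has a positive density, there is a unique $u_\gamma$ with $\Pr(U>u_\gamma)=\gamma$. By monotonicity and bounded convergence, $u_a\to u_\gamma$ and $q_a\to\ind\{U>u_\gamma\}$ almost surely as $a\to\infty$.

Let $\dot U_h$ be the derivative of $U$ with respect to $\beta$ in direction $h$. Let $J_Y\succeq0$ be the efficient information for $\beta$ in $Y$ alone. In our notation, the decomposition of \cite{am,wwm,sm1} is
\begin{equation}
V_\CC^{-1}[h]=J_Y[h]+E\Var(v_Z\mid Y),\qquad V_\PC^{-1}=W_a+I_a,
\label{eq:info}
\end{equation}
where
\begin{align}
W_a[h]&=J_Y[h]+E\{(1-q_a)\Var(v_Z\mid Y)\},\label{eq:W}\\
I_a[h]&=a^2\min_{\alpha_0,\alpha_1}
E\{q_a(1-q_a)(\dot U_h-\alpha_0-\alpha_1U)^2\}.\label{eq:I}
\end{align}
The derivation is recalled in Appendix~\ref{app:prelim}. As $a\to\infty$, $W_a$ converges to the matrix $W_\infty$ obtained by replacing $1-q_a$ with $\ind\{U<u_\gamma\}$. This limit is positive definite, because $\Var(v_Z\mid Y)>0$ almost surely when $h\neq0$.

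Let $\Gamma$ be the regular part of the contour $\{y:U=u_\gamma\}$. It consists of the points where the score is locally $C^1$ as a function of the log-odds and $\nabla_yU\ne0$. Define
\[
\mathcal N=\{h:\dot U_h\text{ is constant on }\Gamma\}.
\]
These are the perturbations whose first-order effect on the contour can be cancelled by a change in $\xi_0$.

\begin{proposition}
\label{prop:limit}
Let the fitted model be regular and let $\Gamma$ be nonempty.
\begin{enumerate}
\item[(i)] If $\mathcal N=\{0\}$, then $\|V_\PC\|=O(1/a)$.
\item[(ii)] If $\mathcal N=\R\beta$ and $I_a[\beta]\to0$, then $V_\PC\to\beta\beta^\top/W_\infty[\beta]$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:limit} for the proof.

\subsection{The critical missing-label proportion}

Suppose that the class means are affinely independent, which is automatic for $K=2$. Let $x_\gamma$ be the $\gamma$-quantile of $X$, with $x_0=0$ and $x_1=\infty$. Put
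\[
j(\gamma)=J_Y[\beta]+E[\ind\{X>x_\gamma\}\Var(\eta_Z\mid Y)],
\qquad
\rho=\sup_C\frac{H_C[\beta]}{\tr(H_CV_\CC)} .
\]
The function $j$ is continuous and strictly decreasing on $[0,1]$, and $j(0)=V_\CC^{-1}[\beta]$. For any positive definite $V$ and $h\neq0$, the Cauchy--Schwarz inequality gives
\begin{equation}
V\succeq hh^\top/V^{-1}[h].
\label{eq:CS}
\end{equation}
Hence $\rho\le j(0)$, and we may define
\[
\gamma_*=\max\{\gamma\in[0,1]:j(\gamma)\ge\rho\}.
\]
This number does not depend on $g$.

\begin{theorem}
\label{thm:margin}
Consider a margin mechanism and a regular fitted model with affinely independent class means. Fix $\gamma\in(0,1)$. As $a\to\infty$,
\begin{equation}
V_\PC\to\frac{\beta\beta^\top}{j(\gamma)},\qquad
\inf_C\Lambda_C\to0,\qquad
\sup_C\Lambda_C\to\frac{\rho}{j(\gamma)} .
\label{eq:limits}
\end{equation}
For all sufficiently large $a$, the following hold.
\begin{enumerate}
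\item[(i)] One eigenvalue of $D$ is positive and all the others are negative.
\item[(ii)] If $\gamma>\gamma_*$, reversal occurs.
\item[(iii)] If $\gamma<\gamma_*$, PC is uniformly favourable.
\end{enumerate}
When $K=2$ and $p=1$, we have $\gamma_*=0$ for all class probabilities.
\end{theorem}

Appendix~\ref{app:margin} contains the proof. The matrix $D$ is indefinite on both sides of $\gamma_*$. Below $\gamma_*$, however, every loss that is sensitive to the scale of the discriminant is also sensitive enough to the other directions for PC to win.

\subsection{The exact condition for two classes}

Let $K=2$ and fit the full model. By affine equivariance we may take $\Sigma$ to be the identity and $\mu_1=-\mu_2=(\Delta/2,0,\dots,0)^\top$. Then $\eta=\lambda+\Delta y_1$ with $\lambda=\log(\pi_1/\pi_2)$. Index the coordinates of $\beta$ by $0,\dots,p$, and let $r=\log(c_2/c_1)$ be the log cost ratio. By \eqref{eq:curv}, or \cite[Prop.~1]{sm2}, $\tr(H_CV)$ equals a positive factor not depending on $V$ times
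\begin{equation}
Q_V(r)=V[z_r]+\sum_{i=2}^pV_{ii},\qquad
z_r=\Bigl(1,\frac{r-\lambda}{\Delta},0,\dots,0\Bigr)^\top .
\label{eq:Q}
\end{equation}
Note that $z_r^\top\beta=r$. With $\kappa=\pi_1\pi_2$, define
\begin{gather*}
S=2+\frac1{\kappa\Delta^2},\qquad B=\sinh\lambda-\lambda S,\\
A_p=\frac{1+\Delta^2/4}{\kappa}-2\lambda\sinh\lambda+\lambda^2S
+(p-1)\Bigl(\frac1\kappa+\Delta^2\Bigr),\\
\rho_p=\frac{A_p}{A_pS-B^2},\qquad
\ell(\gamma)=E[\eta^2\tau_1\tau_2\ind\{|\eta|<x_\gamma\}].
\end{gather*}

\begin{theorem}
\label{thm:binary}
For two classes, the full model and any margin mechanism, $\rho=\rho_p$ and $j(\gamma)=\rho_1-\ell(\gamma)$. Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] Reversal occurs for all sufficiently large $a$ if and only if
\begin{equation}
\ell(\gamma)\ge\rho_1-\rho_p .
\label{eq:criterion}
\end{equation}
Otherwise PC is uniformly favourable for all sufficiently large $a$. In particular, $\gamma_*=0$ if and only if $p=1$ or $B=0$. The latter holds when $\pi_1=\pi_2$.
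\item[(ii)] Suppose that \eqref{eq:criterion} is strict and $\sigma=1/j(\gamma)-S$ is nonzero. For large $a$ there are exactly two critical log cost ratios, and they converge to
\[
\frac{B\pm\sqrt{B^2+A_p\sigma}}{\sigma}.
\]
Between them PC is better if $\sigma>0$, and CC is better if $\sigma<0$. Outside them the order is the opposite.
\item[(iii)] Fix $p\ge2$ and $\pi_1\ne\pi_2$. Then $\gamma_*\to1-1/p$ as $\Delta\to0$, and $\gamma_*=1$ for all sufficiently large $\Delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:binary}. As an example of (iii), take ten features and weakly separated classes with unequal probabilities. A steep mechanism then favours PC at every cost ratio until about $90\%$ of the labels are missing.

\subsection{An explicit steepness for equal class probabilities}

For the mechanism of \cite{sm2} and equal class probabilities, no limit in $a$ is needed.

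\begin{theorem}
\label{thm:explicit}
Let $K=2$, $\pi_1=\pi_2$ and $U=-\eta^2$. Fit either the full model in any dimension or the two-parameter likelihood of \cite{sm2}. If
\begin{equation}
a\ge\max\Bigl\{\frac1{1-\gamma},\ \frac1{\Delta\sqrt{2(1-\gamma)}}\Bigr\},
\label{eq:a0}
\end{equation}
then $D$ is diagonal, $D_{11}>0$, and $D_{ii}<0$ for $i\ne1$. Reversal occurs, and PC is better exactly when
\[
r^2<-\frac{\Delta^2}{D_{11}}\sum_{i\ne1}D_{ii}.
\]
Conversely, put $\nu=\Delta^2(1+\Delta^2/4)$. If $a\le e^{-\nu/8}/(4\sqrt\nu)$, then $D\succeq0$ and there is no reversal.
\end{theorem}

Appendix~\ref{app:explicit} gives the proof. By the converse, the order $1/\Delta$ in \eqref{eq:a0} is optimal as $\Delta\to0$ with $\gamma$ fixed.

\section{Extension to three or more classes}
\label{sec:multi}

Theorem~\ref{thm:margin} holds for every $K$. Its reversal regime is nonempty whenever the classes overlap enough.

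\begin{corollary}
\label{cor:multi}
Fix $K$, the class probabilities, $\Sigma$, and affinely independent vectors $\mu_k^0$. Let $\mu_k=\varepsilon\mu_k^0$ and fit the full model. Then $\gamma_*<1$ for all sufficiently small $\varepsilon>0$, even if only class-weighted losses are allowed. Thus margin mechanisms with finite slope produce reversal for every number of classes.
\end{corollary}

This is proved in Appendix~\ref{app:multi}. Replacing the margin by entropy changes the conclusion.

\begin{theorem}
\label{thm:entropy}
Let $K\ge3$ and suppose that the class means do not all lie on one line. Consider an entropy mechanism and a regular fitted model. For every $\gamma\in(0,1)$, as $a\to\infty$,
\[
\|V_\PC\|=O(1/a),\qquad \sup_C\Lambda_C=O(1/a),
\]
where the supremum is over all admissible losses. In particular, for all sufficiently large $a$, the matrix $D$ is negative definite and PC is uniformly favourable.
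\end{theorem}

The means need not be affinely independent, so $K$ may exceed $p+1$. No class probabilities or values of $\gamma$ are excluded. The derivative of $\Ent$ in direction $h$ is $-\Cov(\eta_Z,v_Z\mid Y=y)$, and the theorem rests on the following rigidity property of entropy contours.

\begin{proposition}
\label{prop:rigid}
Let $m\ge2$. Let $\eta_1,\dots,\eta_K$ be affine functions on $\R^m$ with $\eta_K=0$, whose gradients $w_k$ are distinct and span $\R^m$. Put $\tau_k=e^{\eta_k}/\sum_le^{\eta_l}$. Let $\mathcal M$ be a nonempty real-analytic submanifold of dimension $m-1$ on which $\Ent$ is constant. If $v_1,\dots,v_K$ are affine, $v_K=0$, and
\begin{equation}
\Cov(\eta_Z,v_Z\mid y)=\sum_{k<l}\tau_k\tau_l(\eta_k-\eta_l)(v_k-v_l)
\label{eq:cov}
\end{equation}
is constant on $\mathcal M$, then every $v_k$ is zero.
\end{proposition}

Both results are proved in Appendix~\ref{app:entropy}. The condition $m\ge2$ is needed. For two classes the contour consists of the two points $\eta=\pm x_\gamma$, and the choice $v=\eta$ gives \eqref{eq:cov} the same value at both.

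\section{Discussion}
\label{sec:disc}

The reversal found in \cite{sm2} arises because a margin contour does not determine the scale of the discriminant. That scale must be estimated from the features and the remaining labels. In one dimension some cost ratio always exposes the resulting loss of information. In higher dimensions the gains in other directions can outweigh it at every cost ratio. For entropy and non-collinear means, the contour carries information about the scale as well. Margin and entropy scores therefore have the same steep limit for two classes but can give opposite answers for three.

The comparisons are first order in $n$ at a fixed finite $a$, and they assume a correctly specified mechanism. The sample size needed for the expansion to be accurate may grow with $a$. Outside Theorem~\ref{thm:explicit}, we do not bound the required steepness explicitly. The dominance in Theorem~\ref{thm:entropy} concerns the discriminant coefficients, and the benchmark is the CC experiment, which does not observe $M$.

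We settle the boundary case $\gamma=\gamma_*$ only for two classes under the full model. For $K\ge3$, we have not treated entropy mechanisms with collinear means or margin mechanisms with affinely dependent means. Unequal covariance matrices are also left open.

\appendices

\section{Risk curvature and information}
\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
Put $\zeta_k=\eta_k+\log c_k$. Consider the perturbation $\varepsilon h$, where $\varepsilon\downarrow0$ and $h$ runs through a convergent sequence of unit vectors. The excess risk is a sum over ordered pairs $k\ne l$. The $(k,l)$ term is the integral of $c_k\pi_kf_k\{1-e^{-(\zeta_k-\zeta_l)}\}$ over the set where $k$ is optimal and $l$ is chosen. On that set, $0\le\zeta_k-\zeta_l\le\varepsilon(v_l-v_k)$.

Use as coordinates $t=(\zeta_k-\zeta_l)/\varepsilon$ and the orthogonal projection $y'$ of $y$ onto the hyperplane $\{\zeta_k=\zeta_l\}$. By affine independence, no third $\zeta_i$ ties with $\zeta_k$ at almost any $y'$. The indicator of the set therefore converges almost everywhere to
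\[
\ind\{y'\in F_{kl},\ 0<t<(v_l-v_k)(y')\}.
\]
On the set we have $t+\|y'\|=O(1+\|y\|)$. After division by $\varepsilon^2$, the integrand is thus dominated by a multiple of $te^{-\delta(t^2+\|y'\|^2)}$ for some $\delta>0$. The rescaled term converges to
\[
\frac12\int_{F_{kl}}\frac{c_k\pi_kf_k\,(v_l-v_k)_+^2}{\|\nabla(\eta_k-\eta_l)\|}\,dS .
\]
Adding the $(k,l)$ and $(l,k)$ terms gives \eqref{eq:expansion} and \eqref{eq:curv}. The map $y\mapsto(\eta_1,\dots,\eta_{K-1})$ is onto $\R^{K-1}$, so each face is nonempty and $H_C\ne0$.
\end{proof}

We next recall why \eqref{eq:info}--\eqref{eq:I} hold. The score $U$ is differentiable in $\beta$ for almost every $y$. It is also locally Lipschitz in $\beta$, with a constant of polynomial growth in $y$. Take a direction in the fitted model that moves $\beta$ by $h$ and has marginal score $s(Y)$, together with a direction $(\dot\xi_0,\dot\xi_1)$. The PC likelihood score is
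\[
s(Y)+(1-M)\{v_Z-E(v_Z\mid Y)\}+(M-q_a)(a\dot U_h+\dot\xi_0+\dot\xi_1U).
\]
The three terms are orthogonal. Efficient information is the minimum variance of this score for given $h$. The minimizations in the first and third terms are separate, and give $J_Y[h]$ and $I_a[h]$. For CC, put $M=0$ in the second term and omit the third.

\section{Proof of Proposition~\ref{prop:limit}}
\label{app:limit}

We first show that, along any sequence $a\to\infty$,
\begin{equation}
h_a\to h\ \text{ and }\ I_a[h_a]/a\to0\quad\Longrightarrow\quad h\in\mathcal N .
\label{eq:kernel}
\end{equation}
Write the minimizing affine function of $U$ in \eqref{eq:I} as $b_a+b_a'\,a(U-u_a)$, and put $n_a=1+|b_a|+|b_a'|$. Pass to a subsequence along which $(1,b_a,b_a')/n_a$ converges to some $(\theta,b,b')\ne0$.

Near any point of $\Gamma$, there are $C^1$ coordinates $(U,\omega)$ ranging over a box $(u_\gamma-\delta,u_\gamma+\delta)\times\Omega$. When $p=1$, $\Omega$ is a single point. In these coordinates $Y$ has a positive continuous density $\tilde f$. Restrict the expectation in \eqref{eq:I} to the box, substitute $U=u_a+t/a$, and apply Fatou's lemma:
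\[
0=\lim\frac{I_a[h_a]}{a\,n_a^2}\ge
\int_\Omega\int_\R\expit'(t)\,
\{\theta\dot U_h(u_\gamma,\omega)-b-b't\}^2\tilde f(u_\gamma,\omega)\,dt\,d\omega .
\]
Hence $b'=0$ and, by continuity, $\theta\dot U_h=b$ on this part of $\Gamma$. The triple $(\theta,b,b')$ does not depend on the box. It is nonzero, so $\theta\ne0$. Thus $\dot U_h=b/\theta$ on all of $\Gamma$, which proves \eqref{eq:kernel}.

For (i), apply \eqref{eq:kernel} to unit eigenvectors for the smallest eigenvalue of $I_a$. It follows that this eigenvalue is at least a positive multiple of $a$ for large $a$. Since $V_\PC^{-1}\succeq I_a$, the claim follows.

For (ii), fix a vector $z$ and use
\[
V_\PC[z]=\max_h\{2z^\top h-W_a[h]-I_a[h]\}.
\]
Restricting $h$ to $\R\beta$ gives $\liminf V_\PC[z]\ge(z^\top\beta)^2/W_\infty[\beta]$. The maximizers $h_a=V_\PC z$ are bounded, because $W_a\to W_\infty\succ0$. So $I_a[h_a]\le z^\top h_a$ is bounded too. By \eqref{eq:kernel}, every limit point of $h_a$ lies in $\R\beta$. Dropping the term $-I_a[h_a]$, we obtain
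\[
\limsup V_\PC[z]\le\max_{h\in\R\beta}\{2z^\top h-W_\infty[h]\}
=\frac{(z^\top\beta)^2}{W_\infty[\beta]} .
\]
As $z$ is arbitrary, (ii) follows.\qed

\section{Proof of Theorem~\ref{thm:margin}}
\label{app:margin}

\emph{The space $\mathcal N$.}
The map $y\mapsto(\eta_1,\dots,\eta_{K-1})$ is onto. For each ordered pair $k\ne l$, the set where $\eta_k-\eta_l=x_\gamma$ and all other $\eta_i$ are below $\eta_l$ is therefore a nonempty open subset of a hyperplane. It lies in $\Gamma$, and on it $\dot U_h=g'(x_\gamma)(v_k-v_l)$.

Let $h\in\mathcal N$, and write the constant value of $\dot U_h$ as $t\,x_\gamma g'(x_\gamma)$. Using both $(k,l)$ and $(l,k)$, we see that the affine function $v_k-v_l-t(\eta_k-\eta_l)$ vanishes on the two hyperplanes $\eta_k-\eta_l=\pm x_\gamma$. It is therefore zero, and $h=t\beta$. Conversely, $\dot U_\beta=Xg'(X)$ is constant on $\Gamma$. Thus $\mathcal N=\R\beta$.

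\emph{Information about scale.}
The density of $X$ is bounded by the sum of the densities of the differences $\eta_k-\eta_l$. Hence $U$ has a bounded density near $u_\gamma$. Also $\dot U_\beta=\psi(U)$ for a function $\psi$ that is $C^1$ near $u_\gamma$. In \eqref{eq:I}, take $\alpha_0+\alpha_1U$ to be the tangent line of $\psi$ at $u_a$.

Given $\varepsilon>0$, choose a small $\delta>0$ such that, for large $a$, the residual is at most $\varepsilon|U-u_a|$ on $\{|U-u_\gamma|\le\delta\}$. Since $q_a(1-q_a)\le e^{-a|U-u_a|}$, this event contributes at most a fixed multiple of
\[
a^2\varepsilon^2\int_\R t^2e^{-a|t|}\,dt=4\varepsilon^2/a .
\]
The residual is bounded in $L^2$, so the complementary event contributes $O(a^2e^{-a\delta/2})$. Therefore
\begin{equation}
I_a[\beta]=o(1/a).
\label{eq:scale}
\end{equation}
As $W_\infty[\beta]=j(\gamma)$, Proposition~\ref{prop:limit}(ii) gives the first limit in \eqref{eq:limits}.

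\emph{Risk comparison.}
For symmetric $V$ and nonzero $H\succeq0$, the operator norm satisfies
\begin{equation}
\frac{|\tr(HV)|}{\tr(HV_\CC)}\le\|V\|\,\|V_\CC^{-1}\| .
\label{eq:uniform}
\end{equation}
Thus $\Lambda_C\to H_C[\beta]/\{j(\gamma)\tr(H_CV_\CC)\}$ uniformly in $C$. For zero--one loss, $\eta_k=\eta_l$ on $F_{kl}$, so $H_C[\beta]=0$. This proves the other two limits. Parts (ii) and (iii) follow because $j$ is strictly decreasing.

The limit of $V_\CC^{-1/2}DV_\CC^{-1/2}$ has one eigenvalue $j(0)/j(\gamma)-1>0$, and all its other eigenvalues equal $-1$. Sylvester's law of inertia gives (i).

Finally, let $K=2$ and $p=1$. The curvatures are positive multiples of $zz^\top$ with $z=(1,t)^\top$, where $t$ ranges over $\R$. Scalar multiples of these vectors are dense in $\R^2$. So $\rho=\sup_{z\neq0}(z^\top\beta)^2/V_\CC[z]=j(0)$, and $\gamma_*=0$.\qed

\section{Proof of Theorem~\ref{thm:binary}}
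\label{app:binary}

We begin with the covariance calculation of Efron~\cite{efron}. Under CC, the estimators of $\lambda$, $\mu_1$, $\mu_2$ and $\Sigma$ are asymptotically independent. At the canonical parameter,
\[
d\beta_0=d\lambda-\tfrac\Delta2(d\mu_{11}+d\mu_{21}),\qquad
d\beta_i=d\mu_{1i}-d\mu_{2i}-\Delta\,d\Sigma_{1i}\quad(i\ge1).
\]
The asymptotic variances are $1/\kappa$ for $\lambda$, $1/\pi_k$ for $\mu_{ki}$, $2$ for $\Sigma_{11}$, and $1$ for $\Sigma_{1i}$ with $i\ge2$. The entries of $V_\CC$ are therefore
\begin{equation}
V_{00}=\frac{1+\Delta^2/4}\kappa,\qquad V_{01}=\Delta\sinh\lambda,\qquad
V_{11}=\Delta^2S,\qquad V_{ii}=\frac1\kappa+\Delta^2\quad(i\ge2),
\label{eq:efron}
\end{equation}
with all remaining entries above the diagonal equal to zero.

Substitution in \eqref{eq:Q} gives $Q_{V_\CC}(r)=A_p+2Br+Sr^2$. This is positive for all $r$, so $A_p>0$ and $A_pS>B^2$. Minimizing $Q_{V_\CC}(r)/r^2$ as a quadratic in $1/r$ gives
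\[
1/\rho=S-B^2/A_p=1/\rho_p .
\]
The infimum is attained at $r_*=-A_p/B$ if $B\ne0$. Since $V_\CC$ is block diagonal and $\beta=(\lambda,\Delta,0,\dots,0)^\top$, the number $j(0)=V_\CC^{-1}[\beta]$ does not depend on $p$. By the last paragraph of Appendix~\ref{app:margin}, it equals $\rho_1$. Also $\Var(\eta_Z\mid Y)=\eta^2\tau_1\tau_2$, so $j(\gamma)=\rho_1-\ell(\gamma)$.

\emph{Part (i).}
We have $\rho_1=\rho_p$ exactly when $p=1$ or $B=0$. Theorem~\ref{thm:margin} covers every case except equality in \eqref{eq:criterion}. In that case $j(\gamma)=\rho_p$. Since $\ell(\gamma)>0$, we also have $p\ge2$ and $B\ne0$.

Let $e_a=q_a-\ind\{U>u_\gamma\}$. By the calibration, $E(e_a)=0$ and
\[
E|e_a|\le E|q_a-\ind\{U>u_a\}|+|\Pr(U>u_a)-\gamma|
\le2Ee^{-a|U-u_a|}=O(1/a).
\]
Write $\eta^2\tau_1\tau_2=\chi(U)$, where $\chi$ is bounded and continuous. Outside any fixed neighbourhood of $U=u_\gamma$, $e_a$ is exponentially small. Therefore
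\[
W_a[\beta]-j(\gamma)=-E[e_a\{\chi(U)-\chi(u_\gamma)\}]=o(1/a).
\]
Together with \eqref{eq:scale}, this gives $V_\PC^{-1}[\beta]=\rho_p+o(1/a)$.

The coordinate $Y_2$ is standard normal and independent of $U$, so
\[
(V_\PC^{-1})_{22}\le(V_\CC^{-1})_{22}+a^2E\{e^{-a|U-u_a|}g'(X)^2\}=O(a).
\]
Apply \eqref{eq:CS} once with $h=\beta$ and once with $h$ the unit vector for coordinate $2$. For some $\delta>0$ and all large $a$,
\[
Q_{V_\PC}(r_*)\ge\frac{r_*^2}{\rho_p}-o(1/a)+\frac\delta a
>\frac{r_*^2}{\rho_p}=Q_{V_\CC}(r_*).
\]
Thus CC is better at $r_*$. Since $\inf_C\Lambda_C\to0$, reversal occurs.

\emph{Part (ii).}
The coefficients of the quadratic $Q_D(r)$ converge to those of $\sigma r^2-2Br-A_p$. The inequality $B^2+A_p\sigma>0$ is equivalent to $j(\gamma)<\rho_p$. The limiting quadratic thus has two simple real roots, and the assertions follow.

\emph{Part (iii).}
Put $T_p=V_{00}+\sum_{i\ge2}V_{ii}$, with the entries in \eqref{eq:efron}. Expanding gives $A_pS-B^2=ST_p-\sinh^2\lambda$. As $\Delta\to0$, we have $S\to\infty$, $A_p/S\to\lambda^2$ and $T_p\to p/\kappa$. Hence $\rho_p\to\kappa\lambda^2/p$. The bounded variable $\eta^2\tau_1\tau_2$ converges in probability to $\kappa\lambda^2$, so $\ell(\gamma)\to\gamma\kappa\lambda^2$ uniformly in $\gamma$. Since $\lambda\ne0$, it follows that $\gamma_*\to1-1/p$.

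As $\Delta\to\infty$, we have $S\to2$, and $1/A_1-1/A_p$ is of exact order $\Delta^{-2}$. Moreover, $B=\sinh\lambda-2\lambda-\lambda/(\kappa\Delta^2)$, so $|B|$ is eventually at least a positive multiple of $\Delta^{-2}$. Using $\rho_1\ge\rho_p\ge1/S$, we find that
\[
\rho_1-\rho_p=\rho_1\rho_pB^2(1/A_1-1/A_p)
\]
is at least a positive multiple of $\Delta^{-6}$. On the other hand, $\eta^2\sqrt{\tau_1\tau_2}$ is bounded by an absolute constant, and $E\sqrt{\tau_1\tau_2}=\sqrt\kappa\,e^{-\Delta^2/8}$. Hence $\ell(1)=O(e^{-\Delta^2/8})$, and $\gamma_*=1$ for large $\Delta$.\qed

\section{Proof of Theorem~\ref{thm:explicit}}
\label{app:explicit}

Write $q=q_a$. The matrix $V_\CC$ is diagonal, by \eqref{eq:efron} for the full model and by \cite[Prop.~4]{sm2} for the two-parameter likelihood. Here
\[
\dot U_h=-2\Delta y_1\Bigl(h_0+\sum_{i\ge1}h_iy_i\Bigr).
\]
The term in $h_1$ is a multiple of $U$. Under the weight $q(1-q)$, the other terms are orthogonal to $1$, to $U$ and to each other, by symmetry. As in \cite{am,sm2}, we obtain
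\[
V_\PC^{-1}-V_\CC^{-1}=\diag\bigl(G-L,\,-E(q\tau_1\tau_2Y_1^2),\,G-L,\dots,G-L\bigr),
\]
where $G=4a^2E\{q(1-q)\eta^2\}$ and $L=E(q\tau_1\tau_2)\le\gamma/4$. In view of \eqref{eq:Q}, the first assertion follows once we show that \eqref{eq:a0} implies $G>\gamma/4$.

Let $R=|Y_1|$ and $\mu=\Delta/2$. The density of $R$ is
\[
f(x)=\phi(x-\mu)+\phi(x+\mu)=2e^{-\mu^2/2}\phi(x)\cosh(\mu x).
\]
Let $F$ be its distribution function. We claim that
\begin{equation}
xf(x)\ge\tfrac34F(x)\{1-F(x)\},\qquad x>0.
\label{eq:folded}
\end{equation}
For $x\le3/4$, use $f(t)\le e^{x^2/2}f(x)$ on $[0,x]$. This gives $xf(x)\ge e^{-9/32}F(x)\ge\frac34F(x)$.

For $x>3/4$, it suffices to prove $f\ge F(1-F)$. Comparing the planar Gaussian measures of a centred square and its inscribed disc gives $\{2\Phi(t)-1\}^2\ge1-e^{-t^2/2}$. Hence $\phi\ge\Phi(1-\Phi)$. Put $P_\pm=1-\Phi(x\pm\mu)$, so that $P_++P_-=1-F(x)$. Then
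\[
f(x)\ge P_+(1-P_+)+P_-(1-P_-)\ge F(x)\{1-F(x)\},
\]
which proves \eqref{eq:folded}.

Regard $q$ as a function of $R$ and put $b=a\Delta^2$. Then $-q'(x)=2bx\,q(1-q)$. If $R'$ is an independent copy of $R$, \eqref{eq:folded} gives
\[
G=2a\int_0^\infty xf(x)\{-q'(x)\}\,dx
\ge\frac{3a}2\int_0^\infty\Pr(R<x<R')\{-q'(x)\}\,dx
=\frac{3a}2E\{q(R)-q(R')\}_+ .
\]
The logistic form of $q$ implies that
\[
\{q(R)-q(R')\}_+=\bigl[q(R)\{1-q(R')\}\bigr]\,\bigl[1-e^{-b(R'^2-R^2)}\bigr]_+ .
\]
Both factors decrease in $R$ and increase in $R'$. Apply Chebyshev's association inequality in each variable in turn, and use the symmetry between $R$ and $R'$:
\[
E\{q(R)-q(R')\}_+\ge\tfrac12\gamma(1-\gamma)\,E\bigl(1-e^{-b|R'^2-R^2|}\bigr).
\]
Now $|R'^2-R^2|$ is distributed as $2|N_1|\,|N_2+\sqrt2\mu|$, with $N_1,N_2$ independent standard normal variables. This is stochastically at least $2|N_1N_2|$. Furthermore,
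\[
Ee^{-|N_1N_2|}=\frac2\pi\int_0^\infty\!\!\int_0^\infty e^{-(s+t)^2/2}\,ds\,dt=\frac2\pi .
\]
Since $1-e^{-2bt}\ge\min(1,2b)(1-e^{-t})$ for $t\ge0$, we conclude that
\[
G\ge\frac34\Bigl(1-\frac2\pi\Bigr)\gamma\cdot a(1-\gamma)\min(1,2a\Delta^2).
\]
Here $\frac34(1-2/\pi)>\frac14$, and \eqref{eq:a0} gives $a(1-\gamma)\min(1,2a\Delta^2)\ge1$. So $G>\gamma/4$.

For the converse, note that $E\eta^2=\nu$, and that $q$ and $\tau_1\tau_2$ both decrease in $\eta^2$. Chebyshev's inequality gives $G\le4a^2\gamma\nu$ and $L\ge\gamma E(\tau_1\tau_2)$. Also $\tau_1\tau_2=1/\{4\cosh^2(\eta/2)\}\ge e^{-\eta^2/4}/4$. By Jensen's inequality, $L\ge\gamma e^{-\nu/4}/4$. The stated bound on $a$ therefore gives $G\le L$, and hence $D\succeq0$.\qed

\section{Proof of Corollary~\ref{cor:multi}}
\label{app:multi}

We show that $j(1)<\rho$ for small $\varepsilon$.

Take $c_1=1$ and $c_2=e^r$, and let the other weights decrease to zero. In \eqref{eq:curv}, a face involving a class $l\ge3$ contributes $O(c_l)$. Indeed, its weight equals $c_l\pi_lf_l$, and the integrals of $(1+\|y\|^2)f_l$ over hyperplanes are uniformly bounded. The face $F_{12}$ increases to the whole hyperplane $\eta_1-\eta_2=r$. So $H_C[h]$ converges to a positive multiple of
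\[
E\{(v_1-v_2)^2\mid Z=1,\ \eta_1-\eta_2=r\}.
\]
This form equals $r^2$ at $h=\beta$. Its trace against $V_\CC$ is a quadratic in $r$. Let $\Delta_{12}$ be the Mahalanobis distance between the first two classes. The slope calculation in Appendix~\ref{app:binary} shows that the leading coefficient is $2+(\pi_1^{-1}+\pi_2^{-1})/\Delta_{12}^2$. Letting $r\to\infty$ gives
\[
\rho\ge\frac{\Delta_{12}^2}{\pi_1^{-1}+\pi_2^{-1}+2\Delta_{12}^2},
\]
and the right side is of exact order $\varepsilon^2$.

To bound $j(1)=J_Y[\beta]$, let $P$ be any affine function. Multiply $\pi_kf_k$ by $\exp\{t(\eta_k-P)\}$ and renormalize the joint density. This path stays in the full model and replaces $\beta$ by $(1+t)\beta$. Its marginal score is $\sum_k\tau_k\eta_k-P$ minus its mean. Hence
\[
j(1)\le E\Bigl(\sum_k\tau_k\eta_k-P\Bigr)^2 .
\]
As a function of the vector of log-odds, $\sum_k\tau_k\eta_k$ has second derivatives of at most linear growth. Choose $P$ to be its first-order Taylor polynomial at the point $\eta_k=\log(\pi_k/\pi_K)$. This is affine in $y$. Since $\eta_k-\log(\pi_k/\pi_K)=O\{\varepsilon(1+\|y\|)\}$, we obtain $j(1)=O(\varepsilon^4)$. Thus $j(1)<\rho$ for small $\varepsilon$, and Theorem~\ref{thm:margin}(ii) applies.\qed

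\section{Proofs of Proposition~\ref{prop:rigid} and Theorem~\ref{thm:entropy}}
\label{app:entropy}

We use the Ax--Schanuel theorem \cite[Thm.~3]{ax}, applied to the fraction field of the real-analytic functions on an open ball. It states the following. Suppose that $\varphi_1,\dots,\varphi_d$ are analytic on the ball and that no nontrivial rational linear combination of them is constant. Then
\begin{equation}
\trdeg_\R\R(\varphi_1,\dots,\varphi_d,e^{\varphi_1},\dots,e^{\varphi_d})
\ge d+\operatorname{rank}(\partial_l\varphi_i),
\label{eq:ax}
\end{equation}
where the rank is the generic rank of the Jacobian matrix.

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Shrink $\mathcal M$ so that it is parametrized analytically by a ball in $\R^{m-1}$. All fields below consist of functions restricted to $\mathcal M$. Put $\Psi=\log\sum_ke^{\eta_k}$. Then $\Ent=\Psi-\sum_k\tau_k\eta_k$. The Hessian of $\Psi$ is the posterior covariance matrix of $w_Z$, which is positive definite.

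\emph{Step 1: $\mathcal M$ lies in no hyperplane.}
Otherwise $\Ent$ would be constant on that whole hyperplane, by analyticity. As $m\ge2$, it would be constant on a line $y+tz$ with $z\ne0$. Along this line,
\[
\frac{d}{dt}\Ent=-\sum_{k<l}\tau_k\tau_l(\eta_k-\eta_l)(w_k-w_l)^\top z .
\]
Every summand with $(w_k-w_l)^\top z\ne0$ is positive for large $t$. There is at least one such summand, because the $w_k$ span $\R^m$ and $w_K=0$. This is a contradiction.

\emph{Step 2: $\Psi$ agrees on $\mathcal M$ with no affine function.}
Suppose that $\Psi=P$ on $\mathcal M$ with $P$ affine. Put $w_k'=w_k-\nabla P$. On $\mathcal M$ we have $\tau_k=\exp(\alpha_k+w_k'^\top y)$ for constants $\alpha_k$. The additive group generated by the $w_k'$ is finitely generated and torsion free, so it has a $\mathbb Z$-basis $b_1,\dots,b_d$. These vectors are linearly independent over $\mathbb Q$ and span $\R^m$. Put $T_i=\exp(b_i^\top y)$. By Step~1, no nontrivial rational combination of the functions $b_i^\top y$ is constant on $\mathcal M$. Their Jacobian on $\mathcal M$ has rank $m-1$. So \eqref{eq:ax} gives
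\begin{equation}
\trdeg_\R\R(y,T)\ge d+m-1 .
\label{eq:step2}
\end{equation}

Each $\tau_k$ is a positive multiple of a Laurent monomial in $T$, and these monomials are distinct. Hence $\sum_k\tau_k=1$ is a nontrivial algebraic relation, and $\trdeg_\R\R(T)\le d-1$. Next, the identity
\[
-\Ent=\sum_k\tau_k\alpha_k+\Bigl(\sum_k\tau_kw_k'\Bigr)^\top y
\]
is an affine equation for $y$ over $\R(T)$, because $\Ent$ is constant. Its coefficient vector is $\nabla\Psi-\nabla P$. By strict convexity this vanishes at no more than one point, so the equation is nontrivial. It follows that $\trdeg_\R\R(y,T)\le(d-1)+(m-1)$, contradicting \eqref{eq:step2}.

\emph{Step 3: the covariance is constant on all of $\R^m$.}
Now let $b_1,\dots,b_d$ be a $\mathbb Z$-basis of the group generated by the $w_k$, and again put $T_i=\exp(b_i^\top y)$. By Steps 1 and 2, no nontrivial rational combination of $b_1^\top y,\dots,b_d^\top y,\Psi$ is constant on $\mathcal M$. Therefore
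\[
\trdeg_\R\R(y,\Psi,T,e^\Psi)\ge(d+1)+(m-1)=d+m .
\]
But $e^\Psi=\sum_ke^{\eta_k}$ belongs to $\R(T)$, and $\Psi=\Ent+\sum_k\tau_k\eta_k$ belongs to $\R(y,T)$. So the $m+d$ functions $y_1,\dots,y_m,T_1,\dots,T_d$ are algebraically independent on $\mathcal M$.

Let $c$ be the constant value of \eqref{eq:cov}. On $\mathcal M$,
\begin{equation}
\sum_{k<l}e^{\eta_k+\eta_l}(\eta_k-\eta_l)(v_k-v_l)=c\Bigl(\sum_ke^{\eta_k}\Bigr)^2 .
\label{eq:global}
\end{equation}
Both sides are polynomials in $y$ and $T_1^{\pm1},\dots,T_d^{\pm1}$. By algebraic independence they are the same polynomial. Thus \eqref{eq:global} holds throughout $\R^m$.

\emph{Step 4: all $v_k$ coincide.}
Choose $z$ so that the numbers $w_k^\top z$ are distinct. Since \eqref{eq:global} is symmetric in the classes, we may relabel them so that these numbers decrease in $k$. Divide \eqref{eq:global} by $e^{2\eta_1}$ and let $t\to\infty$ along a line $y+tz$. This gives $c=0$.

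Suppose that $i$ is the smallest index with $v_i\not\equiv v_1$, and choose $y$ with $v_i(y)\ne v_1(y)$. Only pairs $k<l$ with $l\ge i$ contribute to \eqref{eq:global}. Among them, $(1,i)$ has strictly the largest exponential rate along $y+tz$. Dividing by $e^{\eta_1+\eta_i}$ shows that $(\eta_1-\eta_i)(v_1-v_i)\to0$ as $t\to\infty$. This is impossible for a nonzero polynomial in $t$. So all the $v_k$ are equal. One of them is zero, and hence all are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The gradients $\nabla\eta_k=\Sigma^{-1}(\mu_k-\mu_K)$ are distinct and span a space of dimension $m\ge2$. After a linear change of coordinates, the $\eta_k$ depend only on $y_1,\dots,y_m$.

In $\R^m$, the set $\{U=u_\gamma\}$ is a proper real-analytic subset. It separates the nonempty open sets $\{U>u_\gamma\}$ and $\{U<u_\gamma\}$. A real-analytic set is a locally finite union of analytic submanifolds \cite{bm}. A set of dimension at most $m-2$ cannot separate $\R^m$ \cite[Ch.~IV]{hw}. The contour therefore contains an analytic submanifold $\mathcal M$ of dimension $m-1$.

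The derivative $-\partial\Ent/\partial y_1$ is \eqref{eq:cov} with the constants $v_k=\partial\eta_k/\partial y_1$, which are not all zero. By Proposition~\ref{prop:rigid}, it does not vanish identically on $\mathcal M$. After shrinking $\mathcal M$, we thus have $\mathcal M\times\R^{p-m}\subset\Gamma$. In particular, $\Gamma$ is nonempty.

Let $h\in\mathcal N$. On $\Gamma$, $\dot U_h$ is a fixed nonzero multiple of $\Cov(\eta_Z,v_Z\mid y)$, so this covariance is constant on $\mathcal M\times\R^{p-m}$. Write
\[
v_k=v_k^{0}(y_1,\dots,y_m)+\sum_{i>m}v_k^{i}\,y_i ,
\]
with $v_k^0$ affine and $v_k^i$ constant. The coordinates $y_i$ with $i>m$ vary freely. Hence $\Cov(\eta_Z,v_Z^0\mid y)$ is constant on $\mathcal M$, and each $\Cov(\eta_Z,v_Z^i\mid y)$ vanishes there. Proposition~\ref{prop:rigid} shows that all $v_k^0$ and $v_k^i$ are zero. Thus $\mathcal N=\{0\}$.

Proposition~\ref{prop:limit}(i) now gives $\|V_\PC\|=O(1/a)$, and \eqref{eq:uniform} gives the bound on $\sup_C\Lambda_C$. Finally, $D\to-V_\CC$, which is negative definite.
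\end{proof}

\end{document}
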